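# A Complete Classification of Consistent Explanation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive explanations cannot show how features interact, so many richer explanation models have been proposed, including low-order polynomials and trees. It has remained unclear whether any of them can keep the guarantees that motivate SHAP: local accuracy, missingness and consistency. We settle this question for arbitrary explanation models on binary simplified inputs, assuming neither linearity, continuity nor symmetry. The models that such a method reproduces exactly always form a *block class*: they are additive across disjoint groups of features, and within each group they are essentially either arbitrary or arbitrary odd functions. With symmetry and $M\ge4$ features, SHAP is the only such method that reproduces its own explanation models and uses at most $2^{M-1}$ parameters. We also determine the cost of showing interactions approximately. With as many parameters as a polynomial of degree $r\ge3$, the best consistent explanation of any form retains a $\Theta(\sqrt{r/M})$ fraction of a typical pairwise interaction.

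## 1 Introduction

An explanation should be simple enough to read, and it should respond correctly when the model changes. Lundberg and Lee [1] made these demands precise by treating an explanation as a second, simpler model. They took this model to be additive and used Young's theorem [2] to single out the Shapley values. They closed by proposing work on interaction effects and on new classes of explanation models. Several such classes now exist [3, 4, 5], each justified by further principles of its own. What the original properties allow beyond the additive class has not, to our knowledge, been determined.

We let the explanation model be any function of the simplified inputs, and obtain three results:

1. We classify all explanation classes compatible with the original properties (Section 3). The constraint is severe. A consistent method that reproduces the single model $z_1z_2+z_2z_3+\dots+z_{M-1}z_M$ must return every model unchanged.

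2. We show that additivity is a consequence of the properties for any symmetric method with a small class (Section 4). Exactly three symmetric methods reproduce their own explanation models, and the two besides SHAP have exponential size.

3. We find the optimal trade-off between the size of a consistent explanation and the share of each interaction order that it retains (Section 5). The upper bound covers nonlinear classes and approximately consistent methods. A new explicit method attains it up to a constant factor per order.

All proofs are in the Supplementary Material.

## 2 Explanation Methods and Their Classes

Fix the prediction to be explained and a way of removing features. As in [1], this gives a function $f:\{0,1\}^M\to\mathbb R$, where $z_i=1$ means that feature $i$ is present. We call $f$ the *model* and write $\mathcal V$ for the space of all such functions. Throughout, $M\ge2$, $N=\{1,\dots,M\}$ and $n=M-1$.

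**Definition 1.** An **explanation method** is any map $\Phi:\mathcal V\to\mathcal V$. Its **class** is the set $\Phi(\mathcal V)$ of explanation models it produces. It **recovers** $f$ if $\Phi f=f$. A class has **at most $D$ parameters** if it is covered by countably many images of locally Lipschitz maps $\mathbb R^D\to\mathcal V$.

Discrete choices are free in this count. Trees with $D$ leaves, polynomials with $D$ adaptively chosen terms, and ReLU networks with $D$ weights and biases all have at most $D$ parameters.

Inner products and norms use the uniform probability measure. Every model has an expansion
$$f=\sum_{T\subseteq N}\hat f(T)\chi_T,\qquad \chi_T(z)=\prod_{i\in T}(2z_i-1).$$
We abbreviate $\{i\}$ to $i$. For a context $y\in\{0,1\}^{N\setminus i}$, the normalized *contribution* of feature $i$ is
$$\partial_if(y)=\tfrac12\big[f(y,z_i=1)-f(y,z_i=0)\big].$$
Thus $\hat f(T)=\langle\partial_if,\chi_{T\setminus i}\rangle$ whenever $i\in T$.

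### 2.1 SHAP

SHAP returns $f(\mathbf 0)+\sum_i\phi_i(f)z_i$, where
$$\phi_i(f)=2\sum_y w(y)\,\partial_if(y),\qquad w(y)=\frac{|y|!\,(n-|y|)!}{M!}.\tag{1}$$
Its uniqueness among additive methods requires symmetry. This was described as redundant in [1], but Sundararajan and Najmi [6] showed that it is needed. We therefore treat symmetry separately.

### 2.2 Interaction Indices and Other Surrogates

The Shapley–Taylor index [3], Faith-Shap [4] and $n$-Shapley values [5] each give a polynomial explanation of a chosen degree $r$ and recover all models of that degree. Tsai et al. [4] note that the classical axioms, imposed on the individual coefficients, do not determine an interaction index. Patel et al. [7] impose monotonicity on individual interaction scores. Our consistency requirement concerns the explanation model as a whole. It therefore also applies to other surrogates allowed by the LIME framework [8], such as trees.

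### 2.3 Grouped and Paired Explanations

Some methods first partition the features into interacting groups [9]. Others evaluate each input together with its complement, which isolates the odd part of $f$ [10]. The corresponding explanation is the *paired model*
$$Rf(z)=\tfrac12\big[f(z)-f(\mathbf 1-z)+f(\mathbf 0)+f(\mathbf 1)\big].\tag{2}$$
Section 3 shows that grouping and pairing account for essentially every admissible class.

### 2.4 Earlier Impossibility Results

Han et al. [11] show that a simple surrogate cannot fit a complex model in every neighborhood. Zhang et al. [12] prove a related impossibility, in which "consistency" means agreement across inputs. Those obstructions arise from limited expressive power. Ours apply even when the model belongs to the explanation class.

## 3 Three Properties Force a Block Structure

We begin by stating the properties of [1] in a form that does not presuppose additivity. The first asks the explanation to be correct at the explained input and at the base value.

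**Property 1 (Local accuracy).** $\Phi f(\mathbf 1)=f(\mathbf 1)$ and $\Phi f(\mathbf 0)=f(\mathbf 0)$.

The second asks it to ignore any feature whose removal never changes the model, as is the case for a feature that was already missing.

**Property 2 (Missingness).** If $\partial_if=0$, then $\partial_i\Phi f=0$.

The third says that if a feature's contribution rises or stays the same in every context, the explanation must not show it falling.

**Property 3 (Consistency).** If $\partial_if'\ge\partial_if$ pointwise, then $\partial_i\Phi f'\ge\partial_i\Phi f$ pointwise.

For additive explanations this is exactly Property 3 of [1]. For linear methods it says that a model that is nondecreasing in a feature has an explanation that is nondecreasing in that feature.

Existing methods can fail this test. The second-order Shapley–Taylor explanation of $\max(z_1,z_2,z_3)$ is $\sum_i z_i-\frac23\sum_{i<j}z_iz_j$. It reports that adding the third feature lowers the maximum from $4/3$ to $1$.

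Lundberg and Lee also start from the principle that a simple model explains itself. Han et al. [11] call this model recovery. We assume it only where stated.

**Property 4 (Model recovery).** $\Phi$ recovers every model in its class.

**Definition 2.** Partition $N$ into blocks. Declare each block *full*, or, if it has at least three features, either full or *odd*. A nonempty set is *allowed* if it lies in a full block, or if it lies in an odd block and has odd size. The resulting **block class** consists of all models
$$c_\varnothing+\sum_{T\text{ allowed}}c_T\chi_T .$$
The coefficients are arbitrary, with one exception. If $B$ is a full block of size two or an odd block of size three, then $c_B$ may be confined to a closed interval containing $0$.

**Theorem 1 (Classification).** *If $\Phi$ satisfies Properties 1–3, then the models it recovers form a block class. Conversely, every block class is the class of a method satisfying Properties 1–4. Hence the classes of methods satisfying Properties 1–4 are exactly the block classes.*

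The proof shows that recovery spreads. A method that recovers a model recovers each of its terms separately. Two overlapping terms then force a third, by a squeezing argument of the kind used by Korovkin [13] for positive operators. Finally, local accuracy forces every triple inside a recovered term.

A model that does not split over disjoint groups can belong to a block class only if that class has a single block. This gives the following consequence.

**Corollary 1 (One model suffices).** *Let $M\ge4$ and let $\Phi$ satisfy Properties 1–3. Suppose $\Phi$ recovers a model $f$ that is not a sum of two functions of complementary nonempty sets of features. Then its class needs at least $2^{M-1}+1$ parameters. If also $\hat f(T)\neq0$ for some nonempty $T$ of even size, then $\Phi$ is the identity.*

In particular, only the identity recovers $\max(z_1,\dots,z_M)$, or all trees of depth two, or any pairwise model with a connected interaction graph.

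## 4 Uniqueness of SHAP Across All Classes

A method is *symmetric* if it commutes with permutations of the features. Under symmetry, the method is determined along with its class.

**Theorem 2 (Three methods).** *For $M\ge4$, exactly three symmetric methods satisfy Properties 1–4:*

| Method | Explanation of $f$ | Parameters |
|---|---|---|
| SHAP | $f(\mathbf 0)+\sum_i\phi_i(f)z_i$ | $M+1$ |
| Paired model | $Rf$ | $2^{M-1}+1$ |
| Identity | $f$ | $2^M$ |

Thus, given model recovery, the additivity assumption of [1] can be replaced by the requirement that explanations have at most $2^{M-1}$ parameters.

## 5 The Cost of Showing Interactions

We now drop model recovery, so that a method may report interactions at reduced strength. We also relax consistency.

### 5.1 Retention and Amplification

Take any model $f_0$, any $\sigma>0$ and $1\le k\le n$. Perturb the interactions of order $k+1$ by independent standard Gaussians:
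$$f=f_0+\sigma\sum_{|T|=k+1}\xi_T\chi_T .$$
The *retention* is the average regression slope of a reported interaction on the true one:
$$\rho_{k+1}=\frac1\sigma\binom M{k+1}^{-1}\sum_{|T|=k+1}\mathbb E\big[\xi_T\,\widehat{\Phi f}(T)\big].$$
It equals $0$ for SHAP and $1$ for a method that recovers $f$.

Let $L_{i,y}\in[0,\infty]$ be the least constant such that
$$|\partial_i\Phi f(y)-\partial_i\Phi f'(y)|\le L_{i,y}\,\|\partial_if-\partial_if'\|_\infty\quad\text{for all }f,f'.$$
The *amplification* $\kappa$ is the average of $L_{i,y}$ over features and contexts. Properties 1 and 3 imply $\kappa=1$ (Lemma 1).

### 5.2 The Optimal Trade-off

Let $D_r=\sum_{j\le r}\binom Mj$, the number of coefficients of a polynomial of degree $r$.

**Theorem 3 (Size versus retention).** *Let $r\le M$. The following hold for every $f_0$ and $\sigma$.*

*(a) If $r\ge k$, then every method with at most $D_r$ parameters and $\kappa<\infty$ satisfies*
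$$|\rho_{k+1}|\le2\kappa\left(\frac{240\,r}{n}\right)^{k/2}.$$

*(b) If $r\ge2k+1$, then there is a linear, symmetric method satisfying Properties 1–3, with explanations of degree at most $r$, for which*
$$\rho_{k+1}\ge\left(\frac{r}{6300\,n}\right)^{k/2}.$$

So trees, sparse expansions and neural surrogates do no better than polynomials of the same size, apart from a constant factor per order. We have not optimized the constants.

Part (a) linearizes a Lipschitz map, in the spirit of Lindenstrauss [14], and then averages over translations, following Rudin [15]. For linear projections onto polynomials of fixed degree, related growth rates are known from the study of projection constants [16]. The additional step here is a bound that depends only on the number of parameters. Part (b) combines Owen's diagonal integral [17] with a squared low-degree kernel of the type used in coding theory [18].

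### 5.3 Pairwise Models and Existing Indices

Let $f$ be an additive model plus $\sum_{|T|=2}\xi_T\chi_T$. The fraction of its interaction variance that a method explains is
$$1-\mathbb E\big[\operatorname{Var}_z(f-\Phi f)\big]\Big/\tbinom M2 .$$

**Corollary 2.** *For $3\le r\le M$, the best fraction explained under Properties 1–3 with at most $D_r$ parameters lies between $\frac1{80}\sqrt{r/n}$ and $62\sqrt{r/n}$.*

The model itself has only $O(M^2)$ parameters. Yet a consistent explanation of polynomial size captures an $O(M^{-1/2})$ fraction of its interaction variance, and any fixed positive fraction requires $2^{\Omega(M)}$ parameters.

Methods that do recover interactions must be far from consistent. Taking $f_0=0$ and $k=r-1$ in Theorem 3(a) gives the following bound.

**Corollary 3.** *Let $2\le r\le M$. A method with at most $D_r$ parameters that recovers all models of degree at most $r$ has $\kappa\ge\frac12\big(n/(240r)\big)^{(r-1)/2}$. This includes the methods of [3, 4, 5].*

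## 6 Conclusion

The properties behind SHAP determine the possible forms of an explanation as well as its coefficients. An exact, consistent explanation class must be additive across groups and exponentially large within each group. Approximate explanations can show overlapping interactions, at the rate given by Theorem 3.

Two questions remain open. Our methods are defined on all models, as in Young's theorem, and restricted model families may allow more classes. Also, Theorem 3 averages over all interactions of a given order, so it does not determine the best retention when only a few interactions are present.

# Supplementary Material

## A Proof of Theorem 1

### A.1 Recovery Holds Term by Term

**Lemma 1.** *Let $\Phi$ satisfy Properties 1 and 3, and let $T\ne\varnothing$.*

*(a) $\Phi(f+\ell)=\Phi f+\ell$ for every $\ell$ of degree at most one.*

*(b) $\|\partial_i\Phi f-\partial_i\Phi f'\|_\infty\le\|\partial_if-\partial_if'\|_\infty$.*

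*(c) $\widehat{\Phi f}(T)$ depends only on the coefficients $\hat f(U)$ with $U\supseteq T$.*

*(d) If $u=\Phi(f+s\chi_T)-\Phi f$ has $\hat u(T)=s$, then $u=s\chi_T$.*

*Proof.* Applying Property 3 in both directions shows that $\partial_i\Phi f$ depends only on $\partial_if$.

(a) It suffices to treat $\ell=c+c'\chi_i$. The difference $\Phi(f+\ell)-\Phi f$ then depends only on $z_i$. By Property 1 it agrees with $\ell$ at $\mathbf 0$ and $\mathbf 1$, so it equals $\ell$.

(b) Let $t=\|\partial_if-\partial_if'\|_\infty$. Then $\partial_if'\le\partial_i(f+t\chi_i)$, so Property 3 and (a) give $\partial_i\Phi f'\le\partial_i\Phi f+t$. Now exchange $f$ and $f'$.

(c) If $U\not\supseteq T$, choose $i\in T\setminus U$. Changing $\hat f(U)$ leaves $\partial_if$ unchanged, and hence also $\partial_i\Phi f$ and $\widehat{\Phi f}(T)$.

(d) For $i\notin T$ we have $\partial_iu=0$. For $i\in T$ we have $|\partial_iu|\le|s|$ by (b), and $\langle\partial_iu,\chi_{T\setminus i}\rangle=s$. These force $\partial_iu=s\chi_{T\setminus i}$. So $u-s\chi_T$ is constant, and Property 1 makes it zero. ∎

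Through Section A.3, assume Properties 1–3. They give $\Phi0=0$. Let $\mathcal F$ be the set of recovered models, and let $I_T=\{s:s\chi_T\in\mathcal F\}$. By Lemma 1(a), $I_T=\mathbb R$ when $|T|\le1$.

**Lemma 2.** *Each $I_T$ is a closed interval containing $0$, and $\mathcal F=\{f:\hat f(T)\in I_T\text{ for all }T\}$.*

*Proof.* Fix $T\neq\varnothing$ and let $\gamma(s)$ be the coefficient of $\chi_T$ in $\Phi(s\chi_T)$. Then $\gamma(0)=0$, and $\gamma$ is 1-Lipschitz by Lemma 1(b). By Lemma 1(d), $I_T$ is the zero set of the continuous nondecreasing function $s-\gamma(s)$. This proves the first claim.

Suppose $\hat g(U)=0$ for every $U\supseteq T$. By Lemma 1(c), the coefficient of $\chi_T$ in $\Phi(g+s\chi_T)$ is $\gamma(s)$ for all $s$. Therefore $g+s\chi_T\in\mathcal F$ implies $s\in I_T$. When $s\in I_T$, Lemma 1(d) gives $\Phi(g+s\chi_T)=\Phi g+s\chi_T$. Hence
$$g+s\chi_T\in\mathcal F\iff s\in I_T\text{ and }g\in\mathcal F .$$
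The second claim follows by repeatedly removing from $f$ a term whose index set is maximal under inclusion. ∎

Call a nonempty set $T$ *active* if $I_T\neq\{0\}$.

### A.2 Recovery Spreads

**Lemma 3.** *Let $U\neq U'$ be active sets of size at least two, and let $i\in U\cap U'$. Then $W=(U\triangle U')\cup i$ has $I_W=\mathbb R$.*

*Proof.* The sets $U$, $U'$, $W$ and $\{i\}$ are distinct. Choose $s,s'$ and $\delta>0$ with $[s-\delta,s+\delta]\subseteq I_U$ and $[s'-\delta,s'+\delta]\subseteq I_{U'}$. Let $v\in I_W$ and $|t|\le\delta$, and set
$$f=s\chi_U+s'\chi_{U'}+v\chi_W\in\mathcal F .$$

Write $a=\chi_{U\setminus i}$ and $b=\chi_{U'\setminus i}$, so that $\partial_i\chi_W=ab$. Fix a context $y$, put $\alpha=a(y)$ and $\beta=b(y)$, and define
$$h_\pm=t\alpha\beta\,\chi_i\pm|t|\,(2\chi_i-\alpha\chi_U-\beta\chi_{U'}).$$
Since $|ab-\alpha\beta|\le|a-\alpha|+|b-\beta|=2-\alpha a-\beta b$, we have
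$$\partial_ih_-\le\partial_i(t\chi_W)\le\partial_ih_+,$$
with equality throughout at $y$. Both $f+h_\pm$ lie in $\mathcal F$ by Lemma 2. Consistency therefore gives
$$\partial_i\Phi(f+t\chi_W)(y)=\partial_i(f+t\chi_W)(y).$$

This holds for every $y$, so the coefficient of $\chi_W$ in $\Phi(f+t\chi_W)-\Phi f$ is $t$. Lemma 1(d) gives $f+t\chi_W\in\mathcal F$, and Lemma 2 gives $v+t\in I_W$. Since $\delta$ does not depend on $v$, we conclude that $I_W=\mathbb R$. ∎

**Lemma 4.** *Every three-element subset $T$ of an active set $U$ is active.*

*Proof.* Assume $T\ne U$. Choose $s$ and $\delta>0$ with $[s-\delta,s+\delta]\subseteq I_U$, and put $f=s\chi_U$. Fix $i\in T$ and write $\chi=\chi_{U\setminus i}$. Let $\mathcal H$ consist of the functions $h$ of the features in $U\setminus i$ with $\|h\|_\infty\le\delta$. For $h\in\mathcal H$ define
$$Ph=\partial_i\big(\Phi(f+\chi_ih)-f\big).$$
The map $P$ preserves order, and $P0=0$.

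The model $f+\chi_ih$ has no term on a proper superset of $U$, and its coefficient on $U$ is $s+\langle h,\chi\rangle\in I_U$. Lemma 1(c) therefore gives
$$\langle Ph,\chi\rangle=\langle h,\chi\rangle.\tag{3}$$
If $h,h'\in\mathcal H$ and $h'-h=c+c'\chi$, the corresponding models differ by $c\chi_i+c'\chi_U$. For such pairs, Equation 3 and Lemma 1(a),(d) give
$$Ph'-Ph=h'-h.\tag{4}$$

Let $1_\pm=(1\pm\chi)/2$ and $h_\pm=h1_\pm$. The two functions $h_+\pm\delta1_-$ lie in $\mathcal H$ and enclose $h$. By Equation 4, $|Ph-Ph_+|\le\delta1_-$. Thus $Ph=Ph_+$ where $\chi=1$, and likewise $Ph=Ph_-$ where $\chi=-1$.

Applying these two statements to $h_-$ and $h_+$ shows that $Ph_-$ vanishes where $\chi=1$ and that $Ph_+$ vanishes where $\chi=-1$. Equation 3 now yields
$$\langle Ph,1\rangle=\langle Ph_+,\chi\rangle-\langle Ph_-,\chi\rangle=\langle h_+,\chi\rangle-\langle h_-,\chi\rangle=\langle h,1\rangle .$$

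Take $h=\delta\chi_{T\setminus i}$. It follows that $u=\Phi(f+\delta\chi_T)-f$ has $\hat u(i)=0$, and this holds for each $i\in T$. By Lemma 1(b), $u$ depends only on the features in $T$. Local accuracy then gives
$$2\delta=u(\mathbf 1)-u(\mathbf 0)=2\sum_{S\subseteq T,\ |S|\text{ odd}}\hat u(S)=2\hat u(T).$$
By Lemmas 1(d) and 2, $\delta\in I_T$. ∎

### A.3 The Active Sets Form Blocks

Let $\Gamma_i=\{T\setminus i:T\text{ active},\ i\in T\}$. It contains $\varnothing$, and by Lemma 3 it is a group under symmetric difference.

Write $i\sim j$ if some active set contains both features. Suppose $i,j,k$ are distinct, with active sets $U\supseteq\{i,j\}$ and $U'\supseteq\{j,k\}$. One of the active sets $U$, $U'$ and $(U\triangle U')\cup j$ contains all three. So $\sim$ is an equivalence relation, and we take its classes as blocks. Every active set lies in one block. By Lemma 4, every triple within a block is active.

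Let $B$ be a block. For each $i\in B$, the group $\Gamma_i$ contains all pairs in $B\setminus i$, and hence all even subsets of $B\setminus i$. Thus every odd subset of $B$ is active.

Suppose some even subset of $B$ is active, and let $i$ belong to it. Then $\Gamma_i$ contains an odd set, so it contains every subset of $B\setminus i$. Each pair $\{i,j\}\subseteq B$ is then active, and the same reasoning applies to every $\Gamma_j$. So $B$ is full. If no even subset is active, then $|B|\neq2$, and $B$ is a singleton or an odd block.

It remains to identify the intervals. Let $T\subseteq B$ be active with $|T|\ge2$. Unless $B$ is full of size two or odd of size three, there is another active set $U$ of size at least two that shares a feature $i$ with $T$. The set $U'=(T\triangle U)\cup i$ is active, has size at least two, and differs from $U$. Since $T=(U\triangle U')\cup i$, Lemma 3 gives $I_T=\mathbb R$. By Lemma 2, $\mathcal F$ is a block class.

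### A.4 Every Block Class Occurs

First consider a single block $B$. For a full block, use the identity. For an odd block, use $R$ from Equation 2. It is a locally accurate projection onto the class, and it satisfies Properties 2 and 3 because
$$\partial_iRh(y)=\tfrac12\big[\partial_ih(y)+\partial_ih(\mathbf 1-y)\big].\tag{5}$$

If $c_B$ is confined to an interval, let $\pi$ be the nearest-point map onto that interval. Follow the preceding method by
$$Ch=h+\big(\pi(\hat h(B))-\hat h(B)\big)(\chi_B-\ell_B),$$
where $\ell_B=1$ if $|B|=2$ and $\ell_B=\frac13\sum_{i\in B}\chi_i$ if $|B|=3$. The function $\chi_B-\ell_B$ vanishes at $\mathbf 0$ and $\mathbf 1$, so local accuracy is preserved. The composite maps into the class and fixes it.

Every input to $C$ has $\partial_ih=a+s\chi_{B\setminus i}$ for a constant $a$, where $s=\hat h(B)$. A pointwise increase changes $(a,s)$ by some $(a',s')$ with $a'\ge|s'|$. It changes $\pi(s)$ by $\theta s'$ for some $\theta\in[0,1]$. Hence $\partial_iCh$ changes by
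$$a'+\theta s'\chi_{B\setminus i}+(1-\theta)s'\,\partial_i\ell_B\ge a'-|s'|\ge0 .$$
This proves consistency. Missingness follows from consistency and $C0=0$.

For several blocks $B_1,\dots,B_m$, let $\Phi_j$ be the method just constructed on $B_j$. Let $f_j$ be the function on $B_j$ obtained from $f$ by setting earlier blocks to $1$ and later blocks to $0$. Define
$$\Phi f=f(\mathbf 0)+\sum_j\big(\Phi_jf_j-f_j(\mathbf 0)\big).$$
Property 1 follows by telescoping. Properties 2 and 3 hold because $\partial_if_j$ is a restriction of $\partial_if$. The output lies in the block class. If $f$ lies in that class, then each $f_j$ is its component on $B_j$ plus a constant, so $\Phi f=f$. ∎

## B Proof of Theorem 2

The three methods satisfy the hypotheses, by Equations 1, 2 and 5.

Conversely, let $\Phi$ be symmetric and satisfy Properties 1–4. Its active sets are invariant under permutations, so either all blocks are singletons or there is one block. Since $M\ge4$, no coefficient is confined to an interval. If the single block is full, $\Phi$ is the identity.

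Young's theorem [2] states that the Shapley value is the only map $\psi$ from $\{f:f(\mathbf 0)=0\}$ to $\mathbb R^M$ that commutes with permutations, has $\sum_i\psi_i(f)=f(\mathbf 1)$, and satisfies $\psi_i(f')\ge\psi_i(f)$ whenever $\partial_if'\ge\partial_if$. The map $\phi\circ\Phi$ meets these conditions. Using Lemma 1(a) to handle constants, we obtain
$$\phi(\Phi f)=\phi(f)\quad\text{for all }f.\tag{6}$$
If the blocks are singletons, then $\Phi f$ is additive, and Equation 6 and Property 1 identify it as SHAP.

Finally, suppose there is one odd block. Fix $i$ and define the order-preserving map $P$ by $P(\partial_if)=\partial_i\Phi f$. Call $h$ *even* if $h(y)=h(\mathbf 1-y)$ for all $y$. The contributions $\partial_ig$ of models in the class are exactly the even functions. So $P$ has even outputs and fixes every even function. By Equation 6, it also preserves $\sum_yw(y)h(y)$, where $w(y)=w(\mathbf 1-y)>0$.

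Given $h$ and $y$, let $h_\pm$ equal $h$ on the pair $\{y,\mathbf 1-y\}$ and equal $\pm\|h\|_\infty$ elsewhere. Each of $h_\pm$ lies between two even functions that agree with it off the pair. Hence $Ph_\pm=h_\pm$ off the pair. Evenness and preservation of the weighted sum then give
$$Ph_\pm(y)=\tfrac12\big[h(y)+h(\mathbf 1-y)\big].$$
Since $h_-\le h\le h_+$, this is also the value of $Ph(y)$. By Equation 5, $\partial_i\Phi f=\partial_iRf$ for all $i$, and Property 1 gives $\Phi=R$. ∎

## C Proof of Theorem 3

On $\{0,1\}^n$, write $H_j=\sum_{|S|=j}\chi_S$, so that $\|H_j\|_2^2=\binom nj\ge(n/j)^j$.

### C.1 Functions with Few Terms

We use two hypercontractive inequalities [19, Theorems 9.21 and 9.22]. If $q$ has degree at most $d$ and $p\ge2$, then
$$\|q\|_p\le(p-1)^{d/2}\|q\|_2,\qquad\|q\|_2\le e^d\|q\|_1 .$$

**Lemma 5.** *Let $\mu:\{0,1\}^n\to\mathbb R$ have at most $D_r$ nonzero coefficients, and let $\beta_j$ be the average of $\hat\mu(S)$ over $|S|=j$. For $1\le k\le\min(r,n)$,*
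$$|\beta_k|\le2\|\mu\|_1(240r/n)^{k/2}.$$

*Proof.* Normalize so that $\|\mu\|_1=1$. Every coefficient then has magnitude at most one. So we may assume $r\le n/240$, and we have
$$\sum_j|\beta_j|\binom nj\le D_r\le(eM/r)^r\le(2en/r)^r .$$

Average $\mu$ over permutations of the coordinates and over independent bit flips of probability $1/4$. The result is $\nu=\sum_j2^{-j}\beta_jH_j$, and $\|\nu\|_1\le1$. Let $q$ be the part of $\nu$ of degree at most $4r$. Since $(j/(4n))^{j/2}$ decreases for $1\le j\le n$,
$$\|\nu-q\|_1\le\sum_{j>4r}2^{-j}|\beta_j|\binom nj^{1/2}\le D_r\max_{4r<j\le n}\Big(\frac j{4n}\Big)^{j/2}\le\Big(\frac{2er}n\Big)^r\le1 .$$
Hence $\|q\|_1\le2$.

Let $p=8r/k$, with conjugate exponent $p'$. Interpolation gives
$$\|q\|_{p'}\le\|q\|_1^{1-2/p}\|q\|_2^{2/p}\le e^{8r/p}\|q\|_1\le2e^k .$$
By Hölder's inequality,
$$2^{-k}|\beta_k|\binom nk=|\langle q,H_k\rangle|\le2e^k\Big(\frac{8r}k\Big)^{k/2}\binom nk^{1/2}.$$
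Thus $|\beta_k|\le2(32e^2r/n)^{k/2}$, and $32e^2<240$. ∎

### C.2 The Upper Bound

Subtract the constant coefficient from every explanation. This preserves $\kappa$, the retention and the parameter bound. Since $\kappa<\infty$, the resulting map $\Phi$ is Lipschitz, so by Rademacher's theorem it is differentiable almost everywhere. Let $A$ be its derivative at such a model $f$, and put $a_f(T)=\langle A\chi_T,\chi_T\rangle$.

*Step 1: $A$ has rank at most $D=D_r$.* Otherwise there are linear maps $J:\mathbb R^{D+1}\to\mathcal V$ and $J':\mathcal V\to\mathbb R^{D+1}$ with $J'AJ$ the identity. The continuous map $\psi(x)=J'(\Phi(f+Jx)-\Phi f)$ satisfies $|\psi(x)-x|\le\varepsilon/2$ on a sufficiently small ball $|x|\le\varepsilon$.

For $|v|\le\varepsilon/2$, Brouwer's theorem gives a fixed point of $x\mapsto v+x-\psi(x)$ in that ball. So the image of $\psi$ contains a ball. But that image is covered by countably many locally Lipschitz images of $\mathbb R^D$, each of which has measure zero in $\mathbb R^{D+1}$. This is a contradiction.

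*Step 2: At most $D$ of the numbers $a_f(T)$ are nonzero.* Taking difference quotients gives $|\partial_iAu(y)|\le L_{i,y}\|\partial_iu\|_\infty$. Therefore $\partial_iA=P_i\partial_i$ for a matrix $P_i$ with
$$\sum_{y'}|P_i(y,y')|\le L_{i,y}.$$
In particular, $A\chi_T$ depends only on the features in $T$. So $A$ is triangular when the $\chi_T$ are ordered by degree. The number of its nonzero diagonal entries is then at most its rank.

*Step 3: The diagonal entries are small on average.* Define
$$\mu_i=\sum_{S\subseteq N\setminus i}a_f(S\cup i)\,\chi_S=\sum_{S\subseteq N\setminus i}\langle P_i\chi_S,\chi_S\rangle\,\chi_S .$$
Let $x\circ y$ be the point with $\chi_S(x\circ y)=\chi_S(x)\chi_S(y)$ for all $S$. Orthogonality gives $\mu_i(x)=\sum_yP_i(y,x\circ y)$. Hence $\|\mu_i\|_1\le2^{-n}\sum_yL_{i,y}$. Apply Lemma 5 and average over $i$ to obtain
$$\Bigg|\binom M{k+1}^{-1}\sum_{|T|=k+1}a_f(T)\Bigg|\le2\kappa\Big(\frac{240r}n\Big)^{k/2}\quad\text{for almost every }f.\tag{7}$$

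*Step 4: Integration.* In the random model of Section 5.1, add independent Gaussian noise of variance $\tau^2$ to all the remaining coefficients, so that $f$ has a density. Gaussian integration by parts for Lipschitz functions gives
$$\mathbb E\big[\xi_T\,\widehat{\Phi f}(T)\big]=\sigma\,\mathbb E\,a_f(T).$$
Equation 7 therefore bounds the retention for this model. Since $\Phi$ is Lipschitz, letting $\tau\to0$ proves part (a). ∎

### C.3 A Matching Method

*The kernel.* Let $m=\lfloor(r-1)/2\rfloor$, so that $k\le m\le n/2$ and $r\le4m$. Define
$$q=\frac1{\sqrt{m+1}}\sum_{j=0}^m\binom nj^{-1/2}H_j,\qquad q^2=\sum_j\beta_jH_j .$$
Since $q^2\ge0$ has mean one, $\beta_0=1$ and $|\beta_j|\le1$. Also $\beta_j=0$ for $j>2m$. The multilinear polynomial $Q(x)=\sum_S\beta_{|S|}\prod_{j\in S}x_j$ is nonnegative on $\{-1,1\}^n$, and hence on $[-1,1]^n$.

*The method.* For $t\in[-1,1]$, let
$$f_T(t)=\sum_{U\supseteq T}\hat f(U)\,t^{|U|-|T|},\qquad\omega(t)=\sum_{j\text{ even}}\frac{\beta_j\Lambda_j(t)}{2^j(j+1)}.$$
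Here $\Lambda_j=\frac1{2^jj!}\frac{d^j}{dt^j}(t^2-1)^j$ is the Legendre polynomial. Since $|\Lambda_j|\le1$ on $[-1,1]$, we have $|\omega|\le2$. Set
$$Kf=\sum_{T\ne\varnothing}\frac{\beta_{|T|-1}\,\chi_T}2\int_{-1}^1\Big(\frac{1-t^2}4\Big)^{|T|-1}f_T(t)\,dt,$$
$$\Phi f=c(f)+\frac12Kf+\sum_i\frac{\chi_i}2\int_{-1}^1\Big(1-\frac{\omega(t)}2\Big)f_{\{i\}}(t)\,dt,$$
where the constant $c(f)$ makes $\Phi f(\mathbf 0)=f(\mathbf 0)$. This method is linear and symmetric, and its explanations have degree at most $2m+1\le r$.

*Consistency and missingness.* Let $\mathbb E_t$ average over contexts $y$ whose signs $\chi_j(y)$ are independent with mean $t$. Checking on the basis $\chi_U$ shows that, for $S\subseteq N\setminus i$,
$$\mathbb E_t\Big[\partial_if(y)\prod_{j\in S}(\chi_j(y)-t)\Big]=(1-t^2)^{|S|}f_{S\cup i}(t).$$
Consequently $f_{\{i\}}(t)=\mathbb E_t[\partial_if]$, and
$$\partial_iKf(z)=\frac12\int_{-1}^1\mathbb E_t\big[\partial_if(y)\,Q(x)\big]\,dt,\qquad x_j=\frac{\chi_j(z)(\chi_j(y)-t)}4\in[-1,1].$$
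Every value of $\partial_i\Phi f$ is thus a nonnegative combination of values of $\partial_if$. This proves Properties 2 and 3.

*Local accuracy.* Let $F=f_\varnothing$. Then $F(1)=f(\mathbf 1)$, $F(-1)=f(\mathbf 0)$, and $\sum_{|T|=j+1}f_T=F^{(j+1)}/(j+1)!$. Hence
$$Kf(\mathbf 1)-Kf(\mathbf 0)=\sum_{j\text{ even}}\frac{\beta_j}{(j+1)!}\int_{-1}^1\Big(\frac{1-t^2}4\Big)^jF^{(j+1)}\,dt=\int_{-1}^1\omega F'\,dt .$$
The last step integrates by parts $j$ times, and all boundary terms vanish. It follows that
$$\Phi f(\mathbf 1)-\Phi f(\mathbf 0)=\int_{-1}^1\Big(\frac\omega2+1-\frac\omega2\Big)F'\,dt=f(\mathbf 1)-f(\mathbf 0).$$

*Retention.* By linearity, the retention is the common diagonal entry of $\Phi$ at order $k+1$. Jensen's inequality gives
$$\rho_{k+1}=\frac{\beta_k}2\cdot\frac12\int_{-1}^1\Big(\frac{1-t^2}4\Big)^kdt\ge\frac{\beta_k}2\,6^{-k}.$$

For $|S|=k$ we have $\beta_k=\sum_U\hat q(U)\hat q(U\triangle S)$, a sum of nonnegative terms. Keep those with $U\cap S=\varnothing$ or $U\supseteq S$. Writing $(a)_k$ for the falling factorial, we get
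$$\frac{\beta_k}2\ge\frac1{m+1}\sum_{j=0}^{m-k}\frac{\binom{n-k}j}{\sqrt{\binom nj\binom n{j+k}}}=\frac1{m+1}\sum_{j=0}^{m-k}\frac{\sqrt{(j+k)_k\,(n-j)_k}}{(n)_k}\ge\frac1{m+1}\sum_{l=k}^m\Big(\frac l{2en}\Big)^{k/2}.$$
Here we used $(l)_k\ge(l/e)^k$, $(n-j)_k\ge(n/2)^k$ and $(n)_k\le n^k$.

At least $(m+1)/(2k)$ of the indices $l$ satisfy $l\ge m/2$. Indeed, if $k\le m/2$ there are at least $(m+1)/2$ of them. Otherwise $l=m$ qualifies and $m+1\le2k$. Since $2k\le2^k$ and $m\ge r/4$,
$$\rho_{k+1}\ge12^{-k}\Big(\frac m{4en}\Big)^{k/2}\ge\Big(\frac r{2304\,e\,n}\Big)^{k/2}\ge\Big(\frac r{6300\,n}\Big)^{k/2}.\qquad∎$$

## D Proof of Corollary 2

Parseval's identity gives
$$\operatorname{Var}_z(f-\Phi f)\ge\sum_{|T|=2}\big(\xi_T^2-2\xi_T\,\widehat{\Phi f}(T)\big).$$
So the fraction explained is at most $2\rho_2$. By Theorem 3(a) with $\kappa=1$, this is at most $4\sqrt{240r/n}\le62\sqrt{r/n}$.

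For the lower bound, use the method of Section C.3. It is linear and recovers additive models. Let $|T|=2$ and $i\in T$. Then $(\chi_T)_{\{i\}}(t)=t$ is odd while $\omega$ is even, so $\Phi\chi_T$ has no terms of degree one. Therefore $\Phi\chi_T$ equals $\rho_2\chi_T$ plus a constant, where $\rho_2=\beta_1/12\in[0,1]$. The fraction explained is
$$1-(1-\rho_2)^2\ge\rho_2\ge\tfrac1{80}\sqrt{r/n}.\qquad∎$$
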